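# Limits of Structure Search in Semi-supervised Learning: Lower Bounds for Maximum Likelihood Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unlabeled data can degrade a Bayesian network classifier whose structure is incorrect. Cohen, Cozman, Sebe, Cirelo and Huang proposed to repair the damage by searching for a structure with low classification error. We study how much a perfect search can guarantee, for two-class networks without hidden nodes that are fitted by maximum likelihood in the large-sample limit. For every $\varepsilon\in(0,1/2)$ and all large $d$, we construct a distribution on $d$ binary features that is within total variation distance $\varepsilon$ of a Naive Bayes model, and on which supervised Naive Bayes has error at most $\varepsilon$. For every labeled fraction $\lambda\in[\varepsilon,1-\varepsilon]$, *every* structure with at most $2^{\kappa d}$ parameters has error at least $1/2-\varepsilon$, where $\kappa>0$ depends only on $\varepsilon$. The linear order of the exponent is optimal. With very large alphabets, we show that class-independent noise can be appended to any finite two-class problem so that the best structure of in-degree $k$ matches, up to $O(\lambda\log(1/\lambda))$ as $\lambda\to0$, the best classifier that reads only $k$ features.

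**Keywords**

Semi-supervised learning, Bayesian network classifiers, structure search, incorrect models, lower bounds.

## I. Introduction

Generative classifiers can be trained on labeled and unlabeled samples by maximizing a single likelihood. When the model is incorrect, the unlabeled samples move the limit of the estimates, and the classification error can increase [1], [2]. Cohen et al. [1] drew a practical conclusion for Bayesian networks: if unlabeled data degrade Naive Bayes, change the graph. They move first to tree-augmented Naive Bayes (TAN) [3], and then to a stochastic structure search (SSS) guided by classification error. The search was successful in most of their experiments.

We ask how far this remedy can be taken. A complete graph is always correct, so the question is one of size. There are reasons to hope that a small graph suffices. The search needs only an accurate classifier, which is less than a correct model. It may also discard features and reverse arcs. The most favorable case would seem to be one where Naive Bayes describes almost all of the population exactly and classifies almost perfectly when trained with labels.

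We show that even in this case the search can need exponentially many parameters (Theorem 1). On a single distribution with binary features, and for a labeled fraction bounded away from 0 and 1, all structures up to linear in-degree produce nearly constant classifiers. A converse shows that linear in-degree is the right threshold. We then allow large alphabets and a small labeled fraction, and find that in the worst case structure search is no better than feature selection (Theorem 2). Both results concern two classes, networks without hidden nodes, and global maximizers of the limiting likelihood.

Earlier analyses of degradation fix the model. This is so for the examples in [1], [2], for the study of misspecified mixtures by Yang and Priebe [4], and for the bias bounds of Fox-Roberts and Rosten [5]; see [6] for a survey. Our first construction uses the familiar fact that outliers can capture a mixture component, which Hennig [7] analyzed for location-scale mixtures. An example for a fixed model leaves open that another graph removes the problem, and that possibility is the premise of SSS. Here the distribution is chosen first and the graph afterwards. We know of no earlier lower bound with this order of quantifiers. The obstacle also differs from the NP-hardness of structure learning [8], since it persists with unlimited computation.

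Section II sets up notation and rewrites the likelihood in terms of mutual information. Section III treats binary features, and Section IV treats arbitrary finite features. Section V discusses the scope of the results.

## II. The limiting classifier of a structure

The class variable $C$ takes values $\pm1$, abbreviated $\pm$. The features $\mathbf X=(X_1,\dots,X_d)$ take finitely many values, and $p$ is the joint distribution. We write $X_A$ for the features indexed by $A\subseteq[d]=\{1,\dots,d\}$. Logarithms are natural, $h$ is the binary entropy, and $D(u\|v)$ is the Kullback-Leibler divergence between Bernoulli distributions.

A *structure* $S$ is any directed acyclic graph on $\{C,X_1,\dots,X_d\}$. Its *in-degree* is the largest number of parents of a node. Its model consists of all distributions $q$ that factor according to $S$, with unrestricted probability tables.

Suppose each sample is labeled independently with probability $\lambda\in(0,1]$. As in Theorem 1 of [1], the limiting objective of maximum likelihood is

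$$J_\lambda(q)=\lambda E[\log q(C,\mathbf X)]+(1-\lambda)E[\log q(\mathbf X)]. \tag{1}$$

A *$\lambda$-fit* of $S$ is any global maximizer of (1) in the model of $S$. Fits exist by compactness and upper semicontinuity, and we do not assume that they are unique. A fit $q$ classifies by maximizing $q(c|\mathbf x)$, with ties sent to $+$. Its error under $p$ is $\mathbf e(q)$.

Let $T$ index the children of $C$, and let $F_0$ index the parents of $C$. Let $\pi_i$ index the parents of $X_i$ other than $C$, and put $F_i=\pi_i\cup\{i\}$. If the in-degree is at most $k$, then $|F_i|\le k$ for all $i\in T\cup\{0\}$.

An *imputation rule* is a conditional distribution $r(c|\mathbf x)$. Given $(C,\mathbf X)$, draw $R$ from $r(\cdot|\mathbf X)$. Using an independent coin, define the *completed label* $B$ to be $C$ with probability $\lambda$ and $R$ otherwise. Set

$$\Psi(r)=\sum_{i\in T}I(B;X_i|X_{\pi_i})-H(B|X_{F_0})+(1-\lambda)H(R|\mathbf X). \tag{2}$$

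The next lemma combines two standard facts: the variational form of EM [9] and the entropy decomposition of the likelihood of a network [3]. Related objectives for hidden variables appear in [10], [11].

*Lemma 1:* Let $0<\lambda<1$ and let $q$ be a $\lambda$-fit of $S$. Then $r=q(\cdot|\mathbf x)$ maximizes $\Psi$. For this $r$, the tables of $q$ are the corresponding conditional distributions of $(B,\mathbf X)$, at all parent configurations of positive probability.

*Proof.* For $q'$ in the model with $J_\lambda(q')$ finite, and for any $r$,

$$E[\log q'(B,\mathbf X)]+(1-\lambda)H(R|\mathbf X)=J_\lambda(q')-(1-\lambda)E\big[\mathrm{KL}\big(r(\cdot|\mathbf X)\,\|\,q'(\cdot|\mathbf X)\big)\big].$$

If $J_\lambda(q')=-\infty$, the left side is also $-\infty$. Hence the pair $(q,q(\cdot|\mathbf x))$ maximizes the left side jointly in $(q',r)$. For fixed $r$, the maximizing tables are the conditional distributions of $(B,\mathbf X)$, and the maximum is $\Psi(r)-\sum_{i=1}^dH(X_i|X_{\pi_i})$. The last sum does not depend on $r$. □

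Our upper bounds use the *selection structure* $S_A$. It is a complete graph on $C$ and $X_A$, with $C$ first, and it leaves the other features isolated. Its in-degree is $|A|$. For $S_A$, Expression (1) separates into a term for $(C,X_A)$ and terms for the other features. The first term is maximized only by $q(c,x_A)=p(c,x_A)$. Thus, for every $\lambda>0$, the error of $S_A$ is the Bayes error based on $X_A$.

## III. Binary features: structure search needs exponential size

*Theorem 1:* For every $\varepsilon\in(0,1/2)$ there is $\kappa>0$ such that, for every $d\ge1/\kappa$, some strictly positive distribution $p$ on $\{\pm\}\times\{0,1\}^d$ has the following properties.

(a) It is within total variation distance $\varepsilon$ of a Naive Bayes distribution.

(b) The supervised ($\lambda=1$) Naive Bayes classifier has error at most $\varepsilon$.

(c) For every structure of in-degree at most $\kappa d$, every $\lambda\in[\varepsilon,1-\varepsilon]$ and every $\lambda$-fit $q$, there is a class $c$ with

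$$P\big(q(c|\mathbf X)>1/2\big)\ge1-\varepsilon/2,$$

and $\mathbf e(q)\ge1/2-\varepsilon$. □

A node with $k$ binary parents has $2^k$ free parameters. Part (c) therefore covers all structures with at most $2^{\kappa d}$ parameters. The proof occupies Sections III-A to III-C.

### A. Example: short and long documents

Fix $\varepsilon$, and put $\eta=(1+\varepsilon)/2$ and $\bar\eta=1-\eta$. Let $m$ be a large integer, let $\kappa=m^{-7}$, and let $d\ge m^7$. Split $[d]$ into sets $V_+$ and $V_-$ whose sizes differ by at most one. We think of $X_i$ as indicating that word $i$ occurs in a document.

*Example 1:* Let $P(C=+)=\eta$. Independently of $C$, a document is *long* with probability $1/m$ and *short* otherwise. Given the class and the type, the features are independent, with

$$P(X_i=1|c,\text{long})=\frac{m^4}{d},\qquad P(X_i=1|c,\text{short})=\begin{cases}m^2/d,&i\in V_c,\\0,&i\notin V_c.\end{cases}$$

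This defines $p$. □

Long documents are rare, but they supply most occurrences of each word. They are also too sparse to be recognized from $\kappa d$ features. We will see that a network with many children of $C$ spends the class variable on document length, while a network with few children has too little evidence to change its decision.

Below, $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$ with $\varepsilon$ fixed. They are uniform in $d\ge m^7$, in $\lambda\in[\varepsilon,1-\varepsilon]$, in the structure (of in-degree at most $\kappa d$) and in the imputation rule.

*Proof of (a) and (b).* The long documents make $p$ strictly positive. The distribution of the short documents is Naive Bayes and lies within distance $1/m$ of $p$. This gives (a) for large $m$.

The supervised fit has $q(X_i=1|c)=\mu:=m^3/d$ for $i\notin V_c$, and $q(X_i=1|c)=\mu':=\mu+(1-1/m)m^2/d$ for $i\in V_c$. With $n_c=\sum_{i\in V_c}X_i$, its log-odds are

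$$\log\frac{\eta}{\bar\eta}+(|V_+|-|V_-|)\log\frac{1-\mu'}{1-\mu}+(n_+-n_-)\log\frac{\mu'(1-\mu)}{\mu(1-\mu')}.$$

The first two terms are $O(1)$. The last logarithm is at least $\log(\mu'/\mu)=(1+o(1))/m$. In a short document $n_{-C}=0$, and $n_C\ge m^2/3$ with probability $1-o(1)$ by Chebyshev's inequality. The error is therefore $o(1)$. □

We record three properties of the example. Let $|A|\le\kappa d$, let $i\notin A$, and let $y$ be a value of $X_A$.

First, $p$ is a mixture of product distributions whose feature probabilities are at most $m^4/d$. The same bound therefore holds for any feature conditional on any other features. Together with a union bound, this gives

$$P(X_i=1|X_A=y)\le m^4/d,\qquad P(X_A\ne0)\le m^{-3}. \tag{3}$$

The second inequality also holds conditional on $X_i=1$, and conditional on the document being short.

Second, directly from the definition,

$$P(X_i=1)=(1+o(1))\,m^3/d,\qquad P(\text{long}|X_i=1)=1-o(1). \tag{4}$$

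Third, if $y$ contains $j$ ones, then $P(X_A=y)\le(m^4/d)^j$, while $P(X_A=y|\text{long})\ge\frac12(m^4/d)^j$. So $P(\text{long}|X_A=y)\ge1/(2m)$. In a long document the class is independent of the features, and each class has probability greater than $1/4$. Consequently, for both classes and every imputation rule,

$$P(B=c|X_A=y)\ge\lambda P(C=c|X_A=y)\ge\varepsilon/(8m). \tag{5}$$

### B. Reduction to a single parameter

We first show that arcs between features have little effect on Expression (2). Write $\rho=P(B=+)$ and $\sigma_i=P(B=+|X_i=1)$. Note that $\rho\in[\varepsilon/4,1-\varepsilon/4]$.

*Lemma 2:* If $|A|\le\kappa d$ and $i\notin A$, then

$$I(B;X_i|X_A)=\frac{m^3}{d}\big(D(\sigma_i\|\rho)+o(1)\big).$$

*Proof.* Let $\theta_y=P(X_i=1|X_A=y)$ and $\rho_y=P(B=+|X_A=y)$. Let $\alpha_y$ and $\alpha'_y$ be the probabilities of $B=+$ given $X_A=y$ and, respectively, $X_i=1$ and $X_i=0$. Then

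$$I(B;X_i|X_A)=\sum_yP(X_A=y)\big[\theta_yD(\alpha_y\|\rho_y)+(1-\theta_y)D(\alpha'_y\|\rho_y)\big]. \tag{6}$$

Since $\rho_y=\theta_y\alpha_y+(1-\theta_y)\alpha'_y$, we have

$$|\alpha'_y-\rho_y|\le\theta_y\le m^4/d. \tag{7}$$

We use the inequality $D(u\|v)\le(u-v)^2/(v(1-v))$. By (5), $1/(\rho_y(1-\rho_y))=O(m)$. The second terms in (6) therefore total $O(m^9/d^2)=O(m^2/d)$. By (3), the first terms with $y\ne0$ total $m^{-3}O(m^5/d)=O(m^2/d)$.

What remains is $P(X_i=1,X_A=0)\,D(\alpha_0\|\rho_0)$. By (3) and (4), the probability is $(1+o(1))m^3/d$, and $\alpha_0=\sigma_i+o(1)$ and $\rho_0=\rho+o(1)$. The result follows because $D$ is bounded and uniformly continuous on $[0,1]\times[\varepsilon/8,1-\varepsilon/8]$. □

The structure now enters through the single number $w=|T|m^3/d$. For $s\in[0,1]$ define

$$a(s)=\lambda\eta+(1-\lambda)s,\qquad K(s)=\max_{j\in\{0,1\}}D\big(a(j)\,\|\,a(s)\big),\qquad G(s)=(1-\lambda)h(s)-h(a(s)).$$

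The functions $K$ and $G$ are jointly continuous in $(s,\lambda)\in[0,1]\times[\varepsilon,1-\varepsilon]$.

*Lemma 3:* Let $q$ be a $\lambda$-fit and let $\bar s=E[q(+|\mathbf X)]$. Then

$$wK(\bar s)+G(\bar s)\ \ge\ \max_{s\in[0,1]}\big(wK(s)+G(s)\big)-o(1)(1+w).$$

*Proof.* First take $r=q(\cdot|\mathbf x)$, so that $\rho=a(\bar s)$. By (4), $P(C=+|X_i=1)=\eta+o(1)$. Hence $\sigma_i$ is within $o(1)$ of the interval $[a(0),a(1)]$. Convexity of $D$ in its first argument gives $D(\sigma_i\|\rho)\le K(\bar s)+o(1)$. Also, $H(B|X_{F_0})=h(\rho)+o(1)$ by (3), and $H(R|\mathbf X)\le h(\bar s)$. By Lemma 2,

$$\Psi(r)\le wK(\bar s)+G(\bar s)+o(1)(1+w). \tag{8}$$

Now fix $s$, and let $j$ attain the maximum in $K(s)$. Define $r'(+|\mathbf x)=j$ if $\sum_ix_i>m^4/2$, and $r'(+|\mathbf x)=s$ otherwise. The event $\sum_iX_i>m^4/2$ has probability $o(1)$, because long documents are rare and short documents have mean length at most $m^2$. Conditional on any one feature being 1, this event has probability $1-o(1)$, by (4) and Chebyshev's inequality.

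Under $r'$ we thus have $\rho=a(s)+o(1)$, $\sigma_i=a(j)+o(1)$ and $H(R|\mathbf X)=h(s)+o(1)$. Lemma 2 and (3) give

$$\Psi(r')\ge wK(s)+G(s)-o(1)(1+w), \tag{9}$$

uniformly in $s$. By Lemma 1, $\Psi(r)\ge\Psi(r')$. □

A posterior that stays close to $1/2$ could still classify well through its small fluctuations. The slight imbalance of the classes rules this out.

*Lemma 4:* Let $\lambda\in[\varepsilon,1-\varepsilon]$.

(i) Every maximizer of $K$ on $[0,1]$ is 0 or 1.

(ii) For every $w\ge0$, the point $s=1/2$ does not maximize $wK+G$.

*Proof.* The function $K$ is a maximum of two strictly convex functions, so it is strictly convex. This proves (i).

For (ii), we show that $G(\eta)>G(1/2)$ and $K(\eta)\ge K(1/2)$. We have

$$G(s)+\lambda h(\eta)=\lambda h(\eta)+(1-\lambda)h(s)-h(\lambda\eta+(1-\lambda)s).$$

By strict concavity of $h$, this is zero at $s=\eta$ and negative elsewhere. So $G(\eta)>G(1/2)$.

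Next, $K(\eta)\ge D(\lambda\eta\|\eta)$. Since $\lambda\eta=a(0)<a(1/2)<\eta$, we have $D(\lambda\eta\|\eta)\ge D(a(0)\|a(1/2))$. It remains to prove that

$$D(\lambda\eta\|\eta)\ \ge\ D\big(a(1)\|a(1/2)\big)=D\big(\lambda\bar\eta\,\big\|\,\lambda\bar\eta+(1-\lambda)/2\big). \tag{10}$$

Differentiating $D$ in its second argument yields

$$D(u\|u+\Delta)=\int_0^1\frac{\Delta^2z}{v(1-v)}\,dz,\qquad v=u+\Delta z.$$

Put $t=\lambda+(1-\lambda)z$, so that $t\ge\varepsilon$. For the left side of (10) we have $v=\eta t$, and the integrand equals

$$(1-\lambda)^2z\,\frac{\eta}{t(1-\eta t)}.$$

For the right side we have $\bar\eta t\le v\le1/2$, and the integrand is at most

$$(1-\lambda)^2z\,\frac{1}{4\bar\eta t(1-\bar\eta t)}.$$

The first expression is at least the second, because

$$4\eta\bar\eta(1-\bar\eta t)-(1-\eta t)=\varepsilon t\,\frac{(1+\varepsilon)(2-\varepsilon)}2-\varepsilon^2\ \ge\ \varepsilon(t-\varepsilon)\ \ge\ 0.$$

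This proves (10). □

### C. The fitted classifier is nearly constant

Even when $C$ has few children, its Markov blanket may contain all $d$ features, because each child can have $\kappa d$ parents. The following lemma controls their combined influence.

*Lemma 5:* Let $q$ be a $\lambda$-fit, and let $\ell(\mathbf x)=\log\big(q(+|\mathbf x)/q(-|\mathbf x)\big)$. Then

$$E\big[\,|\ell(\mathbf X)-\ell(0)|\ \big|\ \text{short}\,\big]=o(1)(1+w).$$

*Proof.* By Lemma 1 and Bayes' rule, $\ell(\mathbf x)=g_0(x_{F_0})+\sum_{i\in T}g_i(x_i,x_{\pi_i})$, where

$$g_0=\operatorname{logit}P(B=+|x_{F_0}),\qquad g_i=\operatorname{logit}P(B=+|x_{F_i})-\operatorname{logit}P(B=+|x_{\pi_i}).$$

By (5), each of these functions is $O(\log m)$, and the logit has derivative $O(m)$ on the relevant range. With (7), this gives the sharper bound $|g_i(0,y)|=O(m^5/d)$ for every $y$. Therefore

$$|g_i(X_i,X_{\pi_i})-g_i(0,0)|\le O(\log m)\,\mathbf 1\{X_i=1\}+O(m^5/d)\,\mathbf 1\{X_{\pi_i}\ne0\}.$$

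In a short document, the two events have probabilities at most $m^2/d$ and $m^{-3}$. Each child thus contributes $O(m^2\log m/d)$ in expectation, for a total of $O(w\log m/m)$. By (3), the function $g_0$ contributes $O(m^{-3}\log m)$. □

*Proof of Theorem 1(c).* We claim that, uniformly over fits,

$$\max_cP\big(q(c|\mathbf X)>1/2\big)=1-o(1). \tag{11}$$

Otherwise there is a sequence of dimensions, structures, labeled fractions and fits, with $m\to\infty$, along which the left side stays bounded away from 1. Pass to a subsequence on which $\lambda\to\lambda_*$, $\bar s\to s_*$ and $w\to w_*\in[0,\infty]$. Take $K$ and $G$ at $\lambda_*$.

Suppose $w_*=\infty$. Dividing the inequality of Lemma 3 by $w$ shows that $s_*$ maximizes $K$. By Lemma 4(i), $s_*\in\{0,1\}$. Since $q(+|\mathbf X)$ lies in $[0,1]$ and has mean $\bar s$, it converges to $s_*$ in probability.

Suppose $w_*<\infty$. By Lemma 3, $s_*$ maximizes $w_*K+G$, so $s_*\ne1/2$ by Lemma 4(ii). Long documents have vanishing probability, so Lemma 5 shows that $q(+|\mathbf X)-q(+|0)\to0$ in probability. Taking means gives $q(+|0)\to s_*$. Again $q(+|\mathbf X)\to s_*$ in probability.

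In both cases the posterior converges to a constant other than $1/2$, which contradicts the choice of the sequence. This proves (11).

Finally, fix $m$ so large that (a) and (b) hold and the left side of (11) is at least $1-\varepsilon/2$. A classifier that outputs one class with this probability has error at least $\bar\eta-\varepsilon/2=1/2-\varepsilon$. □

*Corollary 1:* Fix $p$ as in Theorem 1 and fix $\lambda\in[\varepsilon,1-\varepsilon]$. With probability one, for all sufficiently large samples, every maximum likelihood estimate for every structure of in-degree at most $\kappa d$ has error at least $1/2-\varepsilon$.

*Proof.* The normalized log-likelihood $\hat J_N$ of $N$ samples is a linear combination of the terms $\log q(c,\mathbf x)$ and $\log q(\mathbf x)$. Its coefficients converge almost surely to the positive coefficients of (1). Fix a structure and a fit $q^*$. If estimates $q_N$ converge to $q$ along a subsequence, then

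$$J_\lambda(q)\ge\limsup\hat J_N(q_N)\ge\lim\hat J_N(q^*)=J_\lambda(q^*),$$

so $q$ is a fit. The finitely many strict inequalities $q(c|\mathbf x)>1/2$ in (c) then hold for $q_N$ eventually along the subsequence. The result follows because the models are compact and there are finitely many structures. □

The corollary applies however the structure is selected, whether by training error, by cross-validation, or by an oracle for the true error.

### D. Linear in-degree is sufficient

The converse uses the classical Bhattacharyya bound [12].

*Proposition 1:* Suppose $p$ satisfies (a) and (b) of Theorem 1. For each $1\le k\le d$ there is a structure of in-degree $k$ whose fits, for every $\lambda>0$, have error at most $\varepsilon+\frac12(8\varepsilon)^{k/(2d)}$.

*Proof.* Let $p_0$ be the Naive Bayes distribution in (a). Its Bayes error is at most $2\varepsilon$. Apply the Cauchy-Schwarz inequality to the minimum and maximum of $p_0(\pm,\mathbf x)$ to obtain

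$$\beta:=2\sum_{\mathbf x}\sqrt{p_0(+,\mathbf x)p_0(-,\mathbf x)}\le\sqrt{8\varepsilon}.$$

We have $\beta=\beta_0\prod_{i=1}^d\beta_i$, where $\beta_0=2\sqrt{p_0(+)p_0(-)}$ and $\beta_i=\sum_{x_i}\sqrt{p_0(x_i|+)p_0(x_i|-)}$. All these factors lie in $[0,1]$.

Let $A$ index the $k$ smallest of $\beta_1,\dots,\beta_d$. Under $p_0$, the Bayes error based on $X_A$ is at most $\frac12\beta_0\prod_{i\in A}\beta_i\le\frac12\beta^{k/d}$. Under $p$ it is larger by at most $\varepsilon$, and the structure $S_A$ attains it. □

Call a sequence of distributions $p_d$ on $d$ binary features *benign* if both its total variation distance from the Naive Bayes model and its supervised Naive Bayes error tend to zero.

*Corollary 2:* Fix $\lambda\in(0,1)$ and an in-degree budget $1\le k(d)\le d$. If $\liminf k(d)/d>0$, the smallest error of a fit within the budget tends to 0 on every benign sequence. If $k(d)/d\to0$, it tends to $1/2$ on some benign sequence.

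*Proof.* The first statement follows from Proposition 1. For the second, apply Theorem 1 with $\varepsilon_d\to0$ so slowly that eventually $k(d)\le\kappa(\varepsilon_d)d$. The smallest error never exceeds $1/2$, as the empty graph shows. □

### E. Short summary

An arbitrarily small contamination of a Naive Bayes model can force linear in-degree. Three further observations help to locate the cause.

- The unlabeled data in Example 1 are informative. For $i\ne j$, the moment $E[X_iX_j]$ equals $m^7/d^2$ when the two words belong to different sets $V_c$, and is larger otherwise. So $p(\mathbf X)$ determines the partition of the vocabulary.
- Giving the unlabeled likelihood a weight $\omega$, as in [13], replaces $\lambda$ by $\lambda/(\lambda+\omega(1-\lambda))$. Theorem 1 applies whenever this number lies in $[\varepsilon,1-\varepsilon]$, even if the weight is tuned together with the structure.
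- Total variation cannot be replaced by Kullback-Leibler divergence in (a). If $\mathrm{KL}(p\|p_0)\le\delta$ for a Naive Bayes distribution $p_0$, then comparing values of (1) gives $\mathrm{KL}(p\|q)\le\delta/\lambda$ for every Naive Bayes fit $q$. By Pinsker's inequality, $\mathbf e(q)$ is then within $\sqrt{2\delta/\lambda}$ of the Bayes error.

## IV. Arbitrary finite features: structure search reduces to feature selection

The structure in Proposition 1 simply selects $k$ features and models them completely. We now show that, with unrestricted alphabets and few labels, nothing better can be guaranteed.

Let $(C,Y_1,\dots,Y_d)$ be any two-class problem with finitely many values. Let $b_k$ be the smallest Bayes error based on $k$ of its features. We will append noise to form features $X_i=(Y_i,W_i)$, where $\mathbf W=(W_1,\dots,W_d)$ is independent of $(C,\mathbf Y)$. This does not change $b_k$.

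Such noise is invisible to supervised learning in the limit. Each true conditional table is the original table multiplied by a factor that involves only $\mathbf W$, and these factors cancel from the posterior. Thus the supervised Naive Bayes classifier is unchanged. If $p(c,\mathbf y)$ is strictly positive, so that all relevant table entries are determined, the supervised classifier of every structure is unchanged.

*Theorem 2:* For every $d$ there is a noise vector $\mathbf W$ with finitely many values, whose distribution depends only on $d$, with the following property. For every problem $(C,\mathbf Y)$ as above, every $\lambda\in(0,1)$ and every $1\le k\le d$,

$$b_k-\frac{6\,h(\lambda/2)}{1-\lambda}\ \le\ \min_q\mathbf e(q)\ \le\ b_k.$$

Here the minimum is over all $\lambda$-fits of all structures of in-degree at most $k$ on $C$ and the features $X_i=(Y_i,W_i)$. □

The gap between the bounds is $O(\lambda\log(1/\lambda))$ as $\lambda\to0$, independently of $d$, of $k$ and of the problem.

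### A. The noise

We use secret sharing for general access structures [14], [15]. An *up-set* is a collection $\mathcal U$ of subsets of $[d]$ that is closed under taking supersets. Call it *proper* if $[d]\in\mathcal U$ and $\emptyset\notin\mathcal U$.

For each proper up-set, draw a fair sign $Z_{\mathcal U}$. For each $A\in\mathcal U$, draw signs indexed by $A$ uniformly, subject to their product being $Z_{\mathcal U}$, and give the sign indexed by $i$ to feature $i$. Use fresh randomness for all these draws. Let $W_i$ be the list of signs given to feature $i$.

If $A\in\mathcal U$, then $X_A$ determines $Z_{\mathcal U}$. If $A\notin\mathcal U$, then $A$ misses an element of every member of $\mathcal U$, so $X_A$ is independent of $Z_{\mathcal U}$.

### B. Proof of Theorem 2

The upper bound is attained by a selection structure. For the lower bound, fix a structure of in-degree at most $k$ and a fit $q$.

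Suppose that one of the sets $F_i$, $i\in T\cup\{0\}$, contains all the others. Then the posterior depends only on $X_{F_i}$, and $\mathbf e(q)\ge b_k$. From now on assume that no such set exists. In particular, $T\ne\emptyset$.

For a function $v$ on subsets of $[d]$, define the linear functional

$$\Gamma(v)=\sum_{i\in T}\big(v(F_i)-v(\pi_i)\big)+v(F_0)-v([d]).$$

Let $\gamma$ be the maximum of $\Gamma(\mathbf 1_{\mathcal U})$ over all up-sets.

*Step 1: $\gamma\ge1$.* Let $X_t$ be the last child of $C$ in a topological order. By assumption, $F_j\not\subseteq F_t$ for some $j\in T\cup\{0\}$. The choice of $t$ gives $t\notin F_j$. Let $\mathcal U$ consist of the sets that contain $F_j$ or $F_t$. Then $\pi_t\notin\mathcal U$, and $\pi_j\notin\mathcal U$ if $j\ne0$. Each of $j$ and $t$ contributes 1 to $\Gamma(\mathbf 1_{\mathcal U})$, the last term contributes $-1$, and the remaining terms are nonnegative.

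*Step 2: imputing a secret gives a large value of $\Psi$.* Let $\mathcal U$ attain $\gamma$. It is proper, because $\Gamma$ vanishes on constant functions. Use the imputation $R=Z_{\mathcal U}$, which is a function of $\mathbf X$. Put $u=h(\lambda/2)$, and note that $u\ge\lambda\log2$ by concavity.

Since $P(B\ne Z_{\mathcal U})=\lambda/2$, we have $H(B|X_A)\le u$ for $A\in\mathcal U$. For $A\notin\mathcal U$, concavity of entropy gives $H(B|X_A)\ge(1-\lambda)\log2\ge\log2-u$.

Consider the nonnegative quantities $I(B;X_i|X_{\pi_i})$, $i\in T$, and $\log2-H(B|X_{F_0})$. The quantity for child $i$ is at least $\log2-2u$ when $F_i\in\mathcal U$ and $\pi_i\notin\mathcal U$. The last quantity is at least $\log2-2u$ when $F_0\in\mathcal U$. Exactly $\gamma+1$ of these conditions hold. Using $\gamma\ge1$, we obtain

$$\max_r\Psi(r)\ge(\gamma+1)(\log2-2u)-\log2\ge\gamma(\log2-4u). \tag{12}$$

*Step 3: one family nearly determines the fitted label.* Now use $r=q(\cdot|\mathbf x)$, and set $v(A)=\log2-H(B|X_A)$. This function is nonnegative and increases with $A$. By concavity of entropy,

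$$(1-\lambda)H(R|X_A)\le H(B|X_A)\quad\text{for every }A. \tag{13}$$

Taking $A=[d]$ shows that $\Psi(r)\le\Gamma(v)$.

Write $v=\int_0^{\log2}\mathbf 1_{\mathcal U_z}\,dz$, where $\mathcal U_z=\{A:v(A)>z\}$ is an up-set. Let $v^*=\max_{i\in T}v(F_i)$. For $z\ge v^*$, the sum over $T$ in $\Gamma(\mathbf 1_{\mathcal U_z})$ vanishes, so $\Gamma(\mathbf 1_{\mathcal U_z})\le0$. For $z<v^*$ we have $\Gamma(\mathbf 1_{\mathcal U_z})\le\gamma$. Hence $\Psi(r)\le\gamma v^*$.

By Lemma 1 and (12), $v^*\ge\log2-4u$. By (13), some $i\in T$ therefore satisfies

$$H(R|X_{F_i})\le\frac{4u}{1-\lambda}.$$

*Step 4: the classification error.* Let $f(X_{F_i})$ be the most probable value of $R$ given $X_{F_i}$. The inequality $h(z)\ge2\log2\cdot\min(z,1-z)$ gives $P(R\ne f)\le H(R|X_{F_i})/(2\log2)$.

Let $\hat c$ be the classifier of $q$. At any $\mathbf x$ where $\hat c\ne f$, the conditional probability of $R\ne f$ is at least $1/2$. Thus

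$$P(\hat c\ne f)\le2P(R\ne f)\le\frac{4u}{(1-\lambda)\log2}\le\frac{6u}{1-\lambda}.$$

The function $f$ reads at most $k$ features, so its error is at least $b_k$. The lower bound follows. □

### C. Example: the largest possible in-degree is necessary

*Example 2:* Let $d\ge3$ and $n$ be odd, and let $C$ be a fair sign. Given $C$, draw $nd$ signs uniformly, subject to their sum being $C$. Divide them into $d$ blocks of size $n$, and let $Y_i$ be the sum of block $i$. The product of two distinct signs has mean $-1/(nd)$, so $E[Y_i^2]\le n$.

Put $M=n(d-1)+1$. Counting the configurations outside block $i$ gives

$$\frac{P(Y_i=y|+)}{P(Y_i=y|-)}=\binom{M-1}{(M-y)/2}\bigg/\binom{M-1}{(M-y)/2-1}=\frac{M+y}{M-y}.$$

We have $|Y_i|/M\le1/2$, and $|\log\frac{1+z}{1-z}-2z|\le|z|^3$ for $|z|\le1/2$. The supervised Naive Bayes log-odds therefore differ from $2C/M$ by at most $\sum_i|Y_i|^3/M^3$. A mistake requires $\sum_i|Y_i|^3\ge2M^2$, and hence $\sum_iY_i^2\ge M^{4/3}$. By Markov's inequality the error is at most $nd/M^{4/3}$, which tends to zero as $n\to\infty$.

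Now omit one feature, say $Y_d$, and let $U=C-Y_d$ be the sum of the others. The posterior probability of class $c$ is proportional to $\binom{n}{(n+c-U)/2}$, and hence to $n+1+cU$. So

$$b_{d-1}=\frac12-\frac{E|U|}{2(n+1)}\ge\frac12-\frac{1+\sqrt n}{2(n+1)}.$$

Given $\varepsilon>0$, take $n$ large and append the noise of Theorem 2. Supervised Naive Bayes has error at most $\varepsilon$. For all positive $\lambda$ below a threshold that depends only on $\varepsilon$, every fit of every structure of in-degree at most $d-1$ has error at least $1/2-\varepsilon$. To do better, some node must have all the other variables as parents. □

## V. Summary and Discussion

We have examined the best outcome that structure search can reach for two-class, maximum likelihood Bayesian network classifiers. The results are as follows.

1. With binary features and a fixed labeled fraction in $(0,1)$, repairing a vanishing contamination of an accurate Naive Bayes model can require linear in-degree, and hence exponentially many parameters. Linear in-degree is also sufficient.
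2. With unrestricted finite alphabets and a vanishing labeled fraction, the worst-case error of structure search under class-independent noise is that of feature selection. This holds for every underlying problem and every in-degree.

These are worst-case statements, and they are consistent with the experimental success of SSS. They show that no better proposal distribution, cooling schedule or complexity penalty can turn that success into a general guarantee for small networks. They also justify the last resort recommended in [1], which is to set the unlabeled data aside or to obtain more labels.

The noise in Theorem 2 has a very large alphabet, so that theorem identifies a limit in principle; Theorem 1 needs only binary features. Several questions remain open.

- We analyze global maximizers and the plug-in decision rule. Do similar bounds hold for the local maximum that EM reaches from the supervised estimate, or when the decision threshold is recalibrated with labeled data?
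- One hidden node for document length gives Example 1 a correct structure with $O(d)$ parameters. This supports remedies that add mixture components [13], [16]. Is there a distribution on binary features that defeats all small networks with a bounded number of hidden states?
- Does Theorem 1 hold uniformly as $\lambda\to0$, and how small can the alphabets in Theorem 2 be made?
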